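# Robust Multi-task Regression on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study row-sparse multiple-response regression when a constant fraction of the responses, in random positions, carry arbitrary gross errors. Known tractable methods need restricted eigenvalue conditions, and they either pay for the size of the signal or need a design that is well spread over the samples. We show that polylogarithmically many tasks with independent random coefficients remove these requirements. With $n$ samples, $q$ tasks and $S$ relevant features, our polynomial-time estimator works for *every* design matrix. It sets aside $O(S\log nq)$ samples, and on the others it recovers the signal and the gross errors jointly at the oracle rate. The size of the signal enters only through a logarithm in the number of tasks. We also show that setting samples aside is unavoidable.

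## 1 Introduction

Much of high-dimensional statistics rests on the fact that convex programs can exploit sparsity when the design matrix is well behaved. In multi-task regression, where several responses depend on the same few features, the group Lasso attains the optimal rate under a restricted eigenvalue condition (Lounici et al., 2009). Real designs are often strongly correlated, contain samples of high leverage, and come with responses that are sometimes simply wrong.

Xu and Leng (2012) introduced the model $Y=X\Theta^*+W+G^*$ for such data. Here $\Theta^*$ is row-sparse, $W$ is noise, and $G^*$ holds $s$ gross errors. They analyzed a convex estimator under a restricted eigenvalue condition and the bound $\|X\Theta^*\|_\infty\le\tau$. Their Theorem 1 has an error term of order $\tau\sqrt s$ even without noise, so each gross error costs as much as losing that response altogether. They left open how to relax the bound on the signal.

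This paper removes both the term in $\tau$ and the conditions on the design. In exchange, we assume that the positions of the errors are random and that the coefficients are independent and centered, for instance with random signs. Both assumptions are of the kind used in the simulations of Xu and Leng. The values of the errors remain adversarial.

Our approach is to learn a covariance model for the clean responses, with one variance per feature and one per sample. Three steps alternate:

1. If no sample has high leverage under the current model, the errors in a new batch of tasks can be removed up to a fraction of the current uncertainty.
2. What is left of the errors is adversarial, but it cannot conceal most of the relevant features, even in a very small batch. This lets us halve the uncertainty.
3. Samples that acquire high leverage are down-weighted. A potential argument shows that we reach a stage where few samples are down-weighted, however many halvings were needed.

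We close the introduction with related work. Robust sparse regression without a bound on the signal is well understood for Gaussian designs with restricted eigenvalues, and under conditions modelled on them (Nguyen & Tran, 2013; Dalalyan & Thompson, 2019; Karmalkar & Price, 2019). For arbitrary designs and randomly placed errors, the closest work is Chen et al. (2021), whose spectral constraint on the suspected outliers we borrow. Their bounds do not use sparsity and depend polynomially on the range of the signal. Diakonikolas et al. (2021) rescale the samples to handle noiseless regression with more samples than features. Kim (2026) avoids eigenvalue lower bounds in a different model, where whole tasks are contaminated.

Robust PCA (Candès et al., 2011; Kong et al., 2024) ignores the design and needs $X\Theta^*$ to have low rank. This fails here, since $q$ may be far smaller than $S$. Guarantees that exclude a few rows appear in matrix completion (Kelner et al., 2023). Without gross errors, Eldar and Rauhut (2010) studied random coefficients under conditions on the design. Chandrasekaran et al. (2025) obtained slow rates on arbitrary designs when the support is random.

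Several of our tools are also borrowed. The covariance model is that of Wipf and Rao (2007); see also Argyriou et al. (2008). We use iterative hard thresholding (Blumensath & Davies, 2009), multiplicative weights (Littlestone & Warmuth, 1994), recursive preconditioning (Kamath et al., 2019), and reweighting of high-leverage rows (Cohen et al., 2015).

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $\preceq$ for the semidefinite order. For a set $R$ of samples, $R^c$ is its complement, $M_R$ consists of the rows of $M$ in $R$, and $M_{RR}$ is the principal submatrix. The columns of $X$ are $x_1,\dots,x_p$, which we may assume to be non-zero.

## 2 Problem Formulation and the Main Results

We observe a deterministic matrix $X\in\mathbb R^{n\times p}$ and
$$Y=X\Theta^*+W+G^*\in\mathbb R^{n\times q}.$$

**Condition 1.** The following hold for known numbers $S\in\{1,\dots,p\}$ and $\sigma,\eta,\tau>0$.

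1. $\Theta^*_{lj}=\sqrt{v_l}\,\xi_{lj}$, where $\xi_{lj}$ has mean zero, variance one and $\mathbb Ee^{\xi_{lj}^2/4}\le2$. The numbers $v_l\ge0$ are unknown, at most $S$ of them are non-zero, and $\sum_lv_l\|x_l\|^2\le n\tau^2$.
2. $W_{ij}$ has mean zero and $\mathbb Ee^{W_{ij}^2/(4\sigma^2)}\le2$.
3. Each entry belongs to an *exposed set* $\Omega$ with probability at most $\eta$. These events and the variables $\xi_{lj}$, $W_{ij}$ are all independent.
4. $G^*$ vanishes outside $\Omega$. Its $j$-th column is an arbitrary function of $X$, $v$ and the $j$-th columns of $\Theta^*$, $W$ and $\Omega$.

Standard normal variables and random signs are both admissible as $\xi_{lj}$. The number $\tau$ only bounds the root mean square of the signal. We write $s=\eta nq$.

### The estimator

Rescale so that $\sigma=1$. Let $\alpha$ be a small and $c_*$ a large universal constant, and set
$$\Lambda=\log(2npq),\qquad \gamma=\frac1{216\log(2nq)},\qquad m=c_*S,\qquad \rho=c_*\Big(S+\eta n\log\frac e\eta\Big),$$
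$$b_0=\lceil c_*\Lambda^2\rceil,\qquad t=\frac{\rho}{10^{5}S},\qquad J=\lceil20\log(2p)\rceil,\qquad T=\lceil\log_2(2+n\tau^2)\rceil .$$

A *state* consists of sample variances $\psi_1,\dots,\psi_n\in\{1,2,4,\dots\}$ and feature variances $a_1,\dots,a_p\ge0$. It determines
$$\Psi=\mathrm{diag}(\psi),\qquad C=\Psi+\sum_la_lx_lx_l^\top,\qquad K=\Psi^{1/2}C^{-1}\Psi^{1/2},\qquad H=I-K,$$
and the set $R=\{i:\psi_i=1\}$. Note that $0\preceq H\preceq I$. We call $H_{ii}$ the leverage of sample $i$, and we call the state *flat* if $H_{ii}\le\gamma$ for all $i$.

**Cleaning.** The input is a state and a batch $Y\in\mathbb R^{n\times b}$ of $b\ge b_0$ tasks. Let $s_b=\lceil2\eta nb+7\Lambda\rceil$. Let $\mathcal P$ be the set of $w\in[0,1]^{n\times b}$ such that, for all $i$ and $j$,
$$\sum_{j'}w_{ij'}\le\alpha b,\qquad \sum_{i',j'}w_{i'j'}\le s_b,\qquad H^{1/2}\mathrm{diag}(w_{\cdot j})H^{1/2}\preceq\tfrac1{36}I.$$
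Starting from $g=0$, repeat the following $\lceil\log_2(\|Y\|_F+n+n\tau)\rceil$ times:
$$z\leftarrow g+K(\Psi^{-1/2}Y-g),\qquad w\leftarrow\arg\max_{w\in\mathcal P}\sum_{i,j}w_{ij}z_{ij}^2,\qquad g\leftarrow w\circ z. \tag{1}$$
The maximization is a semidefinite program, and any feasible point within $1$ of the optimal value will do. Return $\hat G=\Psi^{1/2}g$ and $Z=Y-\hat G$.

**Learning.** The input is a state. Put $k_l=x_l^\top C^{-1}x_l$. For a probability vector $\mu$ on the features, let
$$C_\mu=C+m\sum_l\frac{\mu_l}{k_l}\,x_lx_l^\top .$$
Start with $\mu$ uniform and perform $J$ rounds. In each round, clean $b_0$ unused tasks with the input state to obtain $Z$. *Flag* feature $l$ if
$$\|Z^\top C_\mu^{-1}x_l\|^2\ge t\,b_0\,k_l .$$
Double $\mu_l$ for every flagged $l$, and renormalize. Finally, let $\bar\mu$ be the average of the $J$ vectors used, and add $m\bar\mu_l/k_l$ to each $a_l$.

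**Main loop.** Split the tasks into two halves. Start from $\psi_i=2^T$ and $a=0$. Using the first half, repeat the following *epoch*.

1. Stop if $\mathrm{df}:=\gamma|R^c|+\mathrm{tr}\,H_{RR}\le8m$.
2. Run Learning.
3. Replace $a$ by $a/2$ and each $\psi_i$ by $\max(\psi_i/2,1)$.
4. While some $H_{ii}>\gamma$, double that $\psi_i$.

**Output.** From the final state, compute $a'\ge0$ with $O(S)$ non-zero entries such that $\Psi+\sum_la'_lx_lx_l^\top\succeq C/2$ (see Section 4.4). Clean the second half as one batch, obtaining $\hat G$ and $Z$. Let $\hat\Theta$ minimize $\|\Psi^{-1/2}(Z-X\Theta)\|_F$ over matrices whose non-zero rows lie in the support of $a'$. Then exchange the roles of the two halves to estimate the remaining columns. The final set $R$ is the intersection of the two sets obtained.

### Main results

**Theorem 1.** *There are universal constants $\eta_0,c_0>0$ such that the following holds for every matrix $X$. Suppose that Condition 1 holds with $\eta\le\eta_0$, and that*
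$$q\ge c_0\log^3(2npq)\,\log(2+n\tau^2/\sigma^2).$$
*Then the estimator uses a number of arithmetic operations polynomial in $n$, $p$, $q$ and $\log(2+\|Y\|_F/\sigma)$. The matrix $\hat\Theta$ has at most $c_0S$ non-zero rows, and $|R^c|\le c_0S\log(2nq)$. With probability at least $1-(nq)^{-3}$,*
$$\|X_R(\hat\Theta-\Theta^*)\|_F^2+\|(\hat G-G^*)_R\|_F^2\le c_0\,\sigma^2\Big(Sq+s\log\frac{enq}{s}\Big). \tag{2}$$

The two terms in (2) are the usual oracle costs. The first is the error of least squares when the support is known and there are no gross errors. The second is the minimax cost of estimating an $s$-sparse matrix $G^*$ when $\Theta^*$ is known (Donoho & Johnstone, 1994). Neither (2) nor the bound on $|R^c|$ involves $\tau$, $p$ or any property of $X$. If $W=0$, then $\sigma$ may be chosen freely, and the error decays exponentially in $q/\log^3(2npq)$.

Since $\hat\Theta$ is row-sparse, dividing (2) by the smallest $(c_0+1)S$-sparse eigenvalue of $X_R^\top X_R$ bounds $\|\hat\Theta-\Theta^*\|_F^2$. No relation between the smallest and largest sparse eigenvalues is required.

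The next theorem shows that a bound free of $\tau$ cannot hold on all samples, even for an orthogonal design.

**Theorem 2.** *Let $0<\eta<1$ and $k=\lfloor\log(q/4)/\log(1/\eta)\rfloor$. Suppose that $k\ge1$ and $Sk\le n$. For every $\tau$ there is an instance of Condition 1, with $W=0$ and with orthogonal columns of equal length, on which every estimator $(R,\hat\Theta)$ with $|R^c|\le Sk/2$ satisfies $\|X_R(\hat\Theta-\Theta^*)\|_F\ge\tau$ with probability at least $2/3$.*

For constant $\eta$, the number of samples set aside in Theorem 1 is therefore optimal up to a factor of order $\log(nq)/\log q$. Section 5 also shows that the positions of the errors cannot be left to the adversary. For random designs the samples set aside cost only a constant factor, as the following example shows.

**Example 1.** Let the rows of $X$ be independent $\mathcal N(0,\Sigma_X)$ vectors, where $\Sigma_X$ is *any* covariance matrix. Suppose that the hypotheses of Theorem 1 hold conditionally on $X$, and that $n\ge cS\log(2npq)$ for a large constant $c$. Then, with probability at least $1-(nq)^{-3}-2e^{-n/c}$,
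$$\frac1q\|\Sigma_X^{1/2}(\hat\Theta-\Theta^*)\|_F^2\le64c_0\,\sigma^2\Big(\frac Sn+\eta\log\frac e\eta\Big).$$
To see this, consider the sets $\{x:|x^\top\theta|\ge\|\Sigma_X^{1/2}\theta\|/4\}$ for $(c_0+1)S$-sparse $\theta$. Each has probability at least $0.8$, and their class has VC dimension $O(S\log 2p)$. By uniform convergence each contains at least $3n/4$ rows of $X$, and hence at least $n/4$ rows of $X_R$. Thus $\|X_R\theta\|^2\ge n\|\Sigma_X^{1/2}\theta\|^2/64$ for all such $\theta$, and (2) applies.

## 3 Conclusion

We have shown that a few tasks with random coefficients make sparse regression with a constant fraction of gross errors tractable on every design. The error and the number of samples set aside do not depend on the size of the signal.

Three questions remain. Our constant $\eta_0$ is small, and we do not know whether every $\eta<1/2$ can be handled. The rate (2) is natural for the joint loss, but for $\Theta^*$ alone one would hope to replace $\eta\log(e/\eta)$ by roughly $\eta^2$, as is possible on well-conditioned Gaussian designs. Finally, our proof does not cover an adversary who coordinates the error values across all tasks.

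## 4 Proof of Theorem 1

The proof has three parts, matching the three steps in the introduction. Write $L=X\Theta^*$ and $\Sigma=\sum_lv_lx_lx_l^\top$. Call a state *valid* if
$$\mathrm{tr}(C^{-1}\Sigma)=\sum_lv_lk_l\le\rho .$$
We first show that Cleaning is accurate in a flat and valid state. We then show that Learning brings this trace down to $\rho/2$, so that every epoch preserves validity. Last, we show that the loop stops within $2T$ epochs.

The letter $c$ denotes a universal constant that may change from line to line. Before Section 4.4 it does not depend on $\alpha$ or $c_*$. We fix $\alpha$ small, then $\eta_0=\min\{\alpha/4,1/(36e^2)\}$, and then $c_*$ large.

Tasks are independent. Each batch is therefore independent of the state and of the vector $\mu$ with which it is processed, and we treat these as fixed. "With high probability" means with probability at least $1-c(nq)^{-5}$. Within a lemma, $L$, $W$, $G^*$ and $\Omega$ refer to the current batch.

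We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). Let $\zeta$ have independent centered coordinates with $\mathbb Ee^{\zeta_i^2/4}\le2$. For a fixed symmetric $M$ and $x>0$, with probability at least $1-2e^{-x}$,
$$|\zeta^\top M\zeta-\mathbb E\,\zeta^\top M\zeta|\le c\big(\|M\|_F\sqrt x+\|M\|x\big). \tag{3}$$
Consequently, for any fixed matrix $M$ and with the same probability,
$$\|M\zeta\|^2\le c\big(\|M\|_F^2+\|M\|^2x\big). \tag{4}$$

### 4.1 Cleaning a batch

**Lemma 1.** *Suppose that the state is flat and valid. With high probability, Cleaning returns $Z=L+W+E$, where $E=G^*-\hat G$ satisfies $\|\Psi^{-1/2}E\|_F^2\le b\rho/20$.*

*Proof.* We first check that the indicator of $\Omega$ lies in $\mathcal P$. A sum of independent indicators with mean at most $\lambda$ exceeds $2\lambda+x$ with probability at most $e^{-x}$. Taking $x=7\Lambda$ gives the two linear constraints, since $2\eta b+7\Lambda\le\alpha b$.

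For the third constraint, let $h_i$ be the $i$-th column of $H^{1/2}$. Flatness gives $\|h_i\|^2\le\gamma$. The matrix $\sum_{i:(i,j)\in\Omega}h_ih_i^\top$ has expectation at most $\eta I$. By the matrix Chernoff bound (Tropp, 2012), its norm exceeds $\beta=1/36$ with probability at most
$$n(e\eta/\beta)^{\beta/\gamma}\le n(2nq)^{-6}.$$
A union bound over $j$ completes the check.

Now define the seminorm $|M|=\max_{w\in\mathcal P}\big(\sum w_{ij}M_{ij}^2\big)^{1/2}$. The third constraint and $H\preceq I$ give $|HM|\le\|M\|_F/6$. Put $g^*=\Psi^{-1/2}G^*$ and $V=K\Psi^{-1/2}(L+W)$. In one iteration of (1),
$$\Delta:=z-g^*=V+H(g-g^*),\qquad\text{so}\qquad|\Delta|\le|V|+\tfrac16\|g-g^*\|_F .$$
Outside $\Omega$ we have $z=\Delta$. Comparing $w$ with the indicator of $\Omega$ therefore gives
$$\sum_{\Omega}(1-w_{ij})z_{ij}^2\le\sum_{\Omega^c}w_{ij}\Delta_{ij}^2+1\le|\Delta|^2+1 .$$
The new error $w\circ z-g^*$ equals $w\circ\Delta$ outside $\Omega$, and $\Delta-(1-w)\circ z$ on $\Omega$. Hence
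$$\|w\circ z-g^*\|_F\le3|\Delta|+1\le3|V|+1+\tfrac12\|g-g^*\|_F .$$
By (4), with high probability $\|g^*\|_F\le\|Y\|_F+c\sqrt{nb}\,(1+\tau)$. After the prescribed number of iterations we obtain
$$\|\Psi^{-1/2}E\|_F=\|g-g^*\|_F\le6|V|+c\sqrt b . \tag{5}$$

It remains to bound $|V|$. Let $\varsigma_i^2$ be the variance of an entry in row $i$ of $K\Psi^{-1/2}L$. Since $\Psi\preceq C$,
$$\sum_i\varsigma_i^2=\mathrm{tr}(C^{-1}\Psi C^{-1}\Sigma)\le\rho .$$
Let $r=\lceil\alpha b\rceil$. Apply (4) to every set of $r$ entries within a row, with $x=r\log(eb/r)+7\Lambda$. With high probability, for every $i$, the $r$ largest squares in row $i$ sum to at most $c\varsigma_i^2\alpha b\log(e/\alpha)$. The first constraint of $\mathcal P$ then gives
$$|K\Psi^{-1/2}L|^2\le c\,\alpha\log(e/\alpha)\,b\rho .$$

Similarly, apply (4) to every set of $s_b$ entries of $K\Psi^{-1/2}W$, using $\|K\Psi^{-1/2}\|\le1$. The second constraint and $b\ge\Lambda^2$ give
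$$|K\Psi^{-1/2}W|^2\le c\,s_b\log(enb/s_b)\le c\,b\big(\eta n\log(e/\eta)+1\big)\le c\,b\rho/c_* .$$
Substituting both bounds into (5) proves the lemma for small $\alpha$ and large $c_*$. □

### 4.2 Relevant features cannot be hidden

The remaining error $E$ is adversarial and may cancel the scores of some relevant features. The set of such features depends on the batch. Since $b$ may be much smaller than $S$, a direct union bound over these sets is too costly. The next lemma replaces it by chaining along a greedy sequence of features.

**Lemma 2.** *Let $A$ be a set of at most $S$ features. For $l\in A$, fix $u_l\in\mathbb R^n$ with $\|u_l\|\le1$, and $\pi_l\ge0$ with $\sum_l\pi_l\le\rho$. Let $N=\sum_{l\in A}\sqrt{\pi_l}\,u_l\xi_l^\top$, where $\xi_l=(\xi_{lj})_j\in\mathbb R^b$ and $b\ge b_0$. With high probability, for every non-empty $B\subseteq A$ and every $M\in\mathbb R^{n\times b}$,*
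$$\sum_{l\in B}\pi_l\|u_l\|^2\le\frac\rho{10}+\frac2b\|M-N\|_F^2+\frac{3200S}{b}\max_{l\in B}\|M^\top u_l\|^2 .$$

*Proof.* Let $U$ have columns $\sqrt{\pi_l}\,u_l$, and put $\Gamma=UU^\top$.

*A lower tail bound.* Fix $D\succeq0$ and $x>0$. We claim that, for a universal constant $c_1$ and with probability at least $1-2e^{-x}$,
$$\mathrm{tr}(N^\top DN)\ge b\,\mathrm{tr}(D\Gamma')-c_1\sqrt{bx}\,\|D^{1/2}\Gamma'D^{1/2}\|_F\qquad\text{for all }0\preceq\Gamma'\preceq\Gamma. \tag{6}$$
Let $\lambda_i$ be the ordered eigenvalues of $U^\top DU$. Up to zeros, these are the eigenvalues of $D^{1/2}\Gamma D^{1/2}$. The ordered eigenvalues $\nu_i$ of $D^{1/2}\Gamma'D^{1/2}$ therefore satisfy $0\le\nu_i\le\lambda_i$.

Let $\nu^*$ maximize $b\sum_i\nu_i-c_1\sqrt{bx}\,\|\nu\|$ over this box. It is deterministic, and it suffices to show that $\mathrm{tr}(N^\top DN)$ is at least this maximum. We may assume $\nu^*\ne0$. Put $h=\|\nu^*\|\sqrt{b/x}$. Let $M'\preceq U^\top DU$ have the same eigenvectors as $U^\top DU$, with eigenvalues $\min(\nu_i^*,h)$. Then $\mathrm{tr}\,M'\ge\sum_i\nu_i^*-\|\nu^*\|^2/h$. Applying (3) to the block-diagonal matrix with $b$ copies of $M'$ gives
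$$\mathrm{tr}(N^\top DN)\ge b\,\mathrm{tr}\,M'-c\big(\sqrt{bx}\,\|\nu^*\|+hx\big)\ge b\sum_i\nu_i^*-(1+2c)\sqrt{bx}\,\|\nu^*\| .$$
This proves (6) with $c_1=1+2c$.

*A union bound.* Let $d$ be the power of two in $[800S,1600S)$. For a sequence $l_1,l_2,\dots$ in $A$, with repetitions allowed, put
$$Q_k=\Big(I+\sum_{i\le k}u_{l_i}u_{l_i}^\top\Big)^{-1},\qquad D_k=Q_{\lfloor k/2\rfloor}-Q_k\succeq0 .$$
The matrix $D_k$ takes at most $p^k$ values. So with high probability (6) holds, with $x=7k\Lambda$, for every possible $D_k$ and every $k\in\{1,2,4,\dots,d\}$. We work on this event.

*A greedy sequence.* Given $B$, let $\Gamma_B=\sum_{l\in B}\pi_lu_lu_l^\top$ and $\varphi_k=\|\Gamma_B^{1/2}Q_k\Gamma_B^{1/2}\|_F$. By the Sherman–Morrison formula, appending $l$ to the sequence lowers $\mathrm{tr}(Q_k\Gamma_B)$ by at least $\frac12u_l^\top Q_k\Gamma_BQ_ku_l$. Moreover,
$$\sum_{l\in B}\pi_l\,u_l^\top Q_k\Gamma_BQ_ku_l=\varphi_k^2 .$$
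We can therefore choose each $l_{k+1}\in B$ so that the decrease is at least $\varphi_k^2/(2\rho)$. Since $\mathrm{tr}\,\Gamma_B\le\rho$, it follows that $\sum_{k\ge0}\varphi_k^2\le2\rho^2$. The numbers $\varphi_k$ are non-increasing, and $\Gamma_B$ has rank at most $S$. Hence
$$\mathrm{tr}(Q_d\Gamma_B)\le\sqrt S\,\varphi_d\le\rho\sqrt{2S/d}\le\frac\rho{20},\qquad\sum_{k=1,2,4,\dots,d}k\,\varphi_{\lfloor k/2\rfloor}^2\le8\rho^2. \tag{7}$$

*Summing the chain.* We have
$$\|D_k^{1/2}\Gamma_BD_k^{1/2}\|_F=\|\Gamma_B^{1/2}D_k\Gamma_B^{1/2}\|_F\le\varphi_{\lfloor k/2\rfloor}.$$
Sum (6) over $k=1,2,4,\dots,d$ with $\Gamma'=\Gamma_B$. The matrices $D_k$ add up to $D=I-Q_d$. By (7) and the Cauchy–Schwarz inequality, the deviation terms add up to at most
$$c_1\sqrt{7b\Lambda}\cdot\rho\sqrt{8(1+\log_2d)}\le c\rho\Lambda\sqrt b\le b\rho/20 .$$
Thus $\mathrm{tr}(N^\top DN)\ge b(\mathrm{tr}\,\Gamma_B-\rho/10)$. On the other hand, $D\preceq I$ and $D\preceq\sum_{i\le d}u_{l_i}u_{l_i}^\top$. Therefore
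$$\mathrm{tr}(N^\top DN)\le2\|M-N\|_F^2+2d\max_{l\in B}\|M^\top u_l\|^2 .$$
Comparing the two bounds proves the lemma. □

**Lemma 3.** *Suppose that Learning starts from a flat and valid state. Then $\mathrm{tr}(C_{\bar\mu}^{-1}\Sigma)\le\rho/2$, except with probability $cJ(nq)^{-5}$.*

*Proof.* Put $\pi_l=v_lk_l$ and $f(\mu)=\mathrm{tr}(C_\mu^{-1}\Sigma)$. Consider one round, with weights $\mu$, batch size $b=b_0$ and flagged set $F$. Let $u_l=C_\mu^{-1/2}x_l/\sqrt{k_l}$. Then
$$\|u_l\|\le1,\qquad m\sum_l\mu_lu_lu_l^\top\preceq I,\qquad f(\mu)=\sum_l\pi_l\|u_l\|^2 .$$
The matrix $N=C_\mu^{-1/2}L$ has the form required in Lemma 2, with $A=\{l:v_l>0\}$.

Put $M=N+C_\mu^{-1/2}E$, and recall that $C_\mu\succeq\Psi\succeq I$. By Lemma 1 and (4), with high probability,
$$\|M-N\|_F^2\le b\rho/20,\qquad\|M\|_F^2\le cb\rho,\qquad\max_l\|W^\top C_\mu^{-1/2}u_l\|^2\le cb\le tb/4 .$$
Feature $l$ is flagged exactly when $\|M^\top u_l+W^\top C_\mu^{-1/2}u_l\|^2\ge tb$. So flagged features satisfy $\|M^\top u_l\|^2\ge tb/4$, and all others satisfy $\|M^\top u_l\|^2\le9tb/4$.

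The first of these facts shows that the flagged features carry little weight:
$$\sum_{l\in F}\mu_l\le\frac4{tb}\sum_l\mu_l\|M^\top u_l\|^2\le\frac{4\|M\|_F^2}{tbm}\le\frac{cS}m\le\frac1{20}. \tag{8}$$
The second, together with Lemma 2 for $B=A\setminus F$, gives
$$f(\mu)\le\sum_{l\in F}\pi_l+\frac\rho{10}+\frac\rho{10}+7200\,St\le\sum_{l\in F}\pi_l+0.3\rho. \tag{9}$$
This also holds trivially when $B$ is empty.

Suppose that (8) and (9) hold in all $J$ rounds, and that feature $l$ is flagged $n_l$ times. By (8), its final weight is at least $p^{-1}2^{n_l}e^{-J/20}$. That weight is at most one, so $n_l\le0.15J$. Since $f$ is convex, averaging (9) over the rounds gives
$$f(\bar\mu)\le\sum_l\pi_l\,\frac{n_l}J+0.3\rho\le\rho/2 .\qquad\square$$

### 4.3 A potential function

**Lemma 4.** *For any data, the main loop stops no later than step 1 of epoch $2T$. The total number of doublings in step 4 is at most $nT+8Tm/\gamma$.*

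*Proof.* Consider
$$\Phi=\log\frac{\det C}{\det\Psi}+\frac\gamma4\sum_i\log_2\psi_i .$$
It is non-negative, and its initial value is $\gamma nT/4$. Doubling $\psi_i$ for all $i$ in a set $B$ multiplies $\det C$ by $\det(I+K_{BB})$ and $\det\Psi$ by $2^{|B|}$. It therefore changes the first term of $\Phi$ by
$$\log\det\big(I-\tfrac12H_{BB}\big)\le-\tfrac12\mathrm{tr}\,H_{BB}. \tag{10}$$

Step 2 raises $\log\det C$ by at most $\mathrm{tr}\big(C^{-1}(C_{\bar\mu}-C)\big)=m$. It can only increase $H$ in the semidefinite order.

Step 3 amounts to halving both $\Psi$ and $a$, and then doubling $\psi_i$ for $i\in R$. The halving changes neither $H$ nor the first term of $\Phi$. By (10), the first term then falls by at least $\frac12\mathrm{tr}\,H_{RR}$. The second term falls by $\gamma|R^c|/4$. Thus $\Phi$ falls by at least $\mathrm{df}/4$, where $\mathrm{df}$ is the value computed in step 1.

In step 4, by (10), each doubling changes $\Phi$ by at most $-\gamma/2+\gamma/4=-\gamma/4$.

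A complete epoch therefore changes $\Phi$ by at most $m-\mathrm{df}/4$. At the start of each of the first $T$ epochs, $R$ is empty and $\mathrm{df}=\gamma n$. So $\Phi\le Tm$ after these epochs. Every later complete epoch has $\mathrm{df}>8m$ and lowers $\Phi$ by more than $m$, so there are fewer than $T$ of them. Finally, the total decrease of $\Phi$ is at most $\gamma nT/4+2Tm$, which bounds the number of doublings. □

### 4.4 Proof of the Main Theorem

*Proof of Theorem 1.* By Lemma 4, the main loop uses at most $2TJb_0$ tasks. This is at most $\lfloor q/2\rfloor$ when $c_0$ is large. The same lemma shows that the loop takes polynomial time.

The initial state is flat because $H=0$. It is valid because $2^{-T}\mathrm{tr}\,\Sigma\le1\le\rho$. Suppose that an epoch starts in a flat and valid state. By Lemma 3, $\mathrm{tr}(C^{-1}\Sigma)\le\rho/2$ after step 2. Step 3 replaces $C$ by a matrix that dominates $C/2$. Step 4 only increases $C$, and it restores flatness. Hence, outside the failure events of Lemma 3, the final state is flat and valid. The stopping rule and flatness give
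$$|R^c|\le8m/\gamma,\qquad\mathrm{tr}\,H\le\mathrm{df}\le8m .$$

To construct $a'$ we use the row selection theorem of Cohen et al. (2016). If $\|M\|\le1$ and $\|M\|_F^2\le r$ with $r\ge1$, it gives in polynomial time a non-negative diagonal matrix $D$ with $O(r)$ non-zero entries such that $\|M^\top DM-M^\top M\|\le1/2$. We apply it to the matrix with rows $\sqrt{a_l}\,x_l^\top C^{-1/2}$. This matrix has norm at most one and squared Frobenius norm $\mathrm{tr}\,H\le8m$. Then $a'=Da$ has $O(S)$ non-zero entries, and $C'=\Psi+\sum_la'_lx_lx_l^\top\succeq C/2$.

Let $P$ be the orthogonal projection onto the span of $\{\Psi^{-1/2}x_l:a'_l>0\}$. Then $I-P\preceq\Psi^{1/2}C'^{-1}\Psi^{1/2}$, and so
$$\mathrm{tr}\big((I-P)\Psi^{-1/2}\Sigma\Psi^{-1/2}\big)\le\mathrm{tr}(C'^{-1}\Sigma)\le2\rho. \tag{11}$$

The second half of the tasks, of size $b$, is independent of the final state. On this half,
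$$\Psi^{-1/2}X(\hat\Theta-\Theta^*)=-(I-P)\Psi^{-1/2}L+P\Psi^{-1/2}W+P\Psi^{-1/2}E .$$
With high probability, each term on the right has squared Frobenius norm at most $cb\rho$. For the first term this follows from (4) and (11). For the second it follows from (4) and $\mathrm{rank}\,P=O(S)$. For the third it follows from Lemma 1, which also bounds $\Psi^{-1/2}(\hat G-G^*)$. Since $\psi_i=1$ on $R$, we obtain
$$\|X_R(\hat\Theta-\Theta^*)\|_F^2+\|(\hat G-G^*)_R\|_F^2\le cb\rho$$
on this half.

The same argument applies with the halves exchanged. Adding the two bounds and restoring $\sigma$ gives (2). Combining the halves at most doubles the bounds on $|R^c|$ and on the number of non-zero rows. At most $q$ batches are processed in all, so the failure probability is at most $cq(nq)^{-5}$. This is at most $(nq)^{-3}$ when $c_0$ is large. □

## 5 Proof of Theorem 2

*Proof of Theorem 2.* Take $p=S$, and let $x_1,\dots,x_S$ be the indicators of disjoint blocks of $k$ samples. Let the entries of $\Theta^*$ be independent and uniform on $\{-\tau,\tau\}$, and expose each entry with probability $\eta$. Whenever all of block $l$ is exposed in task $j$, the adversary sets those responses to zero. It changes nothing else. This is an instance of Condition 1.

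Given $Y$ and the internal randomness of the estimator, the erased coefficients are independent and uniform on $\{-\tau,\tau\}$. Call block $l$ *missed* if $\hat\Theta_{lj}\Theta^*_{lj}\le0$ for some task $j$ in which it was erased. Since $q\eta^k\ge4$, a block is not missed with probability at most $(1-\eta^k/2)^q\le e^{-2}$.

By Markov's inequality, more than $S/2$ blocks are missed with probability at least $1-2e^{-2}>2/3$. The set $R^c$ contains at most $S/2$ whole blocks. So some missed block meets $R$, and the corresponding entry of $X_R(\hat\Theta-\Theta^*)$ has absolute value at least $\tau$. □

The same proof explains why the positions must be random, a point also made by Chen et al. (2021). Take $S$ blocks of size $n/S$ and $q\ge4S$ tasks. Let the adversary erase one uniformly chosen block in each task. Only a fraction $1/S$ of the responses is corrupted, yet a bound free of $\tau$ then requires setting aside more than half of the samples.
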